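# The Discrete Lotsizing and Scheduling Problem: The Size of a Smallest Linear Description

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many inequalities are needed to describe the convex hull of the Discrete Lotsizing and Scheduling Problem (DLSP) when arbitrary auxiliary variables are allowed. For a fixed number of items, dynamic programming gives a description whose size is proportional to its number of states. We prove three lower bounds. First, for a single item this size is optimal up to an absolute constant, for every demand pattern. Second, for a fixed number $m$ of items and $T$ periods, the worst case size is $T^{m+1-o(1)}$. Third, for fixed $m$ and with the changeover variables of the sequence dependent model, the number of states is optimal up to a factor $O(T^{\varepsilon})$ on every instance, for every $\varepsilon>0$. No complexity assumption is used.

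**Keywords:** Dynamic Programming, Extended Formulations, Lot Sizing, Polyhedral Methods.

## 1 Introduction

In the Discrete Lotsizing and Scheduling Problem (DLSP), one machine makes $m$ items during $T$ periods. In each period it is idle or makes one unit of one item, and all demand must be met on time. The feasible solutions are given by:

**DLSP:**

$$\sum_{\tau=1}^{t}y_{i\tau}\ge D_{it}\qquad i=1,\dots,m;\ t=1,\dots,T\tag{1}$$

$$\sum_{i=1}^{m}y_{it}\le 1\qquad t=1,\dots,T\tag{2}$$

$$v_{it}\ge y_{it}-y_{i,t-1}\qquad i=1,\dots,m;\ t=1,\dots,T\tag{3}$$

$$y_{it},v_{it}\in\{0,1\}\qquad i=1,\dots,m;\ t=1,\dots,T\tag{4}$$

Here $y_{it}$ indicates production of item $i$ in period $t$, $v_{it}$ indicates a setup, and $y_{i0}=0$. The constant $D_{it}$ is cumulative demand. Throughout, the instance is feasible, $T\ge2$, and the demand for an item in a period is zero or one. Integer demands are brought into this form, without changing the solutions, by replacing $D_{it}$ with $\max_{s\ge t}(D_{is}-s+t)$.

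If setup costs are sequence dependent, as in Fleischmann [6], one writes $y_{0t}=1-\sum_{i\ge1}y_{it}$ for idleness and adds the changeover variables

$$x_{ijt}=y_{i,t-1}\,y_{jt}\qquad i,j=0,\dots,m;\ t=1,\dots,T.\tag{5}$$

We denote the convex hull of the solutions $(y,v)$ by $\mathcal P$, and that of the solutions $(y,v,x)$ by $\mathcal P_{SD}$.

Kuik, Salomon, Van Hoesel and Van Wassenhove [8] obtain the single item polyhedron $\mathcal P$ by projecting the flows in a dynamic programming network. They propose to look for an explicit description, and to use the network for the multi-item problem. Van Hoesel and Kolen [15] give another exact formulation of polynomial size, which is again a shortest path model. Van Eijl and Van Hoesel [14] give a partial description that suffices for Wagner–Whitin costs. The multi-item state space goes back to Glassey [7], and the use of networks as lotsizing formulations to Eppen and Martin [3]. This work leaves open whether a better choice of variables could describe the convex hull much more concisely than the network does.

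Lower bounds on the size of linear descriptions originate with Yannakakis [16]; see also Fiorini et al. [5]. The superpolynomial bounds for knapsack polytopes [2, 11] use very large weights. Aboulker et al. [1] match the dynamic programming bound for correlation polytopes in minor-closed classes, up to a constant in the exponent. Nearly tight polynomial bounds are known for certain specially constructed polytopes (Kwan et al. [9]) and for the spanning tree polytope [10]. We know of no published superlinear lower bound for the single item DLSP, and of no determination of the exponent for any fixed $m$.

In this paper we show that the state space cannot be avoided. Let $\mathcal V$ be the set of states, and let $\operatorname{xc}$ be the least number of inequalities in a description with auxiliary variables. Both are defined in Section 2. Section 3 proves a general lower bound for the integer solutions of a system of equations. We apply it three times.

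- In Section 4 we show that for $m=1$, every instance has $\operatorname{xc}(\mathcal P)=\Theta(|\mathcal V|)$.
- In Section 5 we show that for fixed $m$, the largest value of $\operatorname{xc}(\mathcal P)$ over instances with $T$ periods is $T^{m+1-o(1)}$.
- In Section 6 we show that for fixed $m$ and $\varepsilon>0$, every instance has $\operatorname{xc}(\mathcal P_{SD})$ between constant multiples of $|\mathcal V|T^{-\varepsilon}$ and $|\mathcal V|$.

Section 7 contains conclusions and open questions.

## 2 The DLSP Polyhedra and the State Network

We put $k=m+1$ and regard a schedule as a word of length $T$ in the $k$ letters $0,1,\dots,m$, where $0$ means idle. A *run* is a maximal stretch of equal letters. Let $N_i=D_{iT}$ for $i\ge 1$, and $N_0=T-\sum_{i\ge1}N_i$.

**Definition.** A feasible schedule is *exact* if each letter $i$ occurs $N_i$ times. A *state* is the vector $(n_0,\dots,n_m)$ of letter counts of an initial part of an exact schedule. The set of states is $\mathcal V$.

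Clearly $T+1\le|\mathcal V|\le(T+1)^{m+1}$. For $m=1$, the states are the vertices of the network in [8].

**Definition.** The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set has $P$ as an affine image. Equations are not counted.

The upper bound below is the usual network construction.

**Proposition 1** *Both $\operatorname{xc}(\mathcal P)$ and $\operatorname{xc}(\mathcal P_{SD})$ lie between $\lfloor T/2\rfloor$ and $k^2|\mathcal V|+2mT$.*

**Proof.** In any fixed schedule, (3) leaves at least $\lfloor T/2\rfloor$ of the variables $v_{1t}$ free. This bounds the dimension, and hence the extension complexity, from below.

For the upper bound, take a node for each pair of a state and a last letter. Take an arc for each next letter that leads to a state. Production of item $i$ beyond $N_i$ advances the count $n_0$ instead of $n_i$. The paths from the initial to the final state are then the feasible schedules, and their convex hull is a flow polytope with at most $k^2|\mathcal V|$ inequalities. The variables $y$, $x$ and the indicators of actual setups are linear in the flow. It remains to require that each $v_{it}$ lies between its indicator and one. $\square$

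Our lower bounds use the rectangle covering number [5, 16], in the following form.

**Definition.** Let $X$ be a finite set of points. A *cover* of $X$ is a family of subsets with this property: whenever an affine function $F$ is nonnegative on $X$ and positive at $b\in X$, some member $B$ contains $b$ and has $F>0$ on all of $B$. The least size of a cover is $\operatorname{rc}(X)$. A *face* of $X$ is the zero set in $X$ of an affine function that is nonnegative on $X$.

**Lemma 1** *The following assertions hold.*

*a. $\operatorname{rc}(X)\le\operatorname{xc}(\operatorname{Conv}X)+1$.*

*b. Passing to a face or to an affine image does not increase $\operatorname{rc}$.*

*c. Let $X=X'\cup X''$ with both parts nonempty. Suppose that an affine function $\eta$ is $0$ on $X'$ and $1$ on $X''$, and that an affine map $\varphi$ is constant on $X'$. Then $\operatorname{rc}(X)\ge\operatorname{rc}(X')+\operatorname{rc}(\varphi(X''))$.*

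**Proof.** a. Lift each point of $X$ to a solution of the linear system. For each inequality, take the set of points whose lift satisfies it strictly, and add the set $X$. By Farkas' lemma, a function $F$ as in the definition is a nonnegative combination of the slacks and the constant one. So these sets form a cover.

b. For an image, take the images of the members. For a face $\{G=0\}$, intersect the members with it. If $F$ is nonnegative on the face, then $F+\lambda G$ is nonnegative on $X$ for large $\lambda$.

c. The members that meet the face $X'$ give a cover of $X'$. Let $F\ge0$ on $\varphi(X'')$, and let $F_0$ be the value of $F\circ\varphi$ on $X'$. The function $F\circ\varphi-(1-\eta)F_0$ vanishes on $X'$ and equals $F\circ\varphi$ on $X''$. Hence the members that avoid $X'$ give a cover of $\varphi(X'')$. $\square$

## 3 A Lower Bound for Systems of Equations

Let $A$ be an integer matrix with $\alpha$ columns, divided into $L$ *blocks*. For a vector $\xi$, let $\xi_j$ be its part in block $j$. Let $\xi^J$ be the vector obtained by setting all blocks outside $J$ to zero.

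We encode $\xi$ by the 0-1 vector $\chi(\xi)$ that has a coordinate for each block and each value of that block, and indicates the values taken by $\xi$. On a finite set of vectors, the affine functions of $\chi(\xi)$ are exactly the sums $\sum_jf_j(\xi_j)$ with arbitrary $f_j$. In our applications a block is the time of a changeover.

**Definition.** Suppose that some sets of blocks are declared *large*, such that each has at least two elements and any two intersect. All other sets are *small*. Let $e$ be the largest dimension of a space

$$\{\xi\in\mathbb R^\alpha\mid A\xi=0,\ A\xi^J=0\text{ for all }J\in\mathcal J\},\tag{6}$$

where $\mathcal J$ is a family of small sets that together contain every block. For a finite set $\Omega$, let $\omega(\Omega)$ be the largest number of its points in an affine subspace of dimension $e$.

**Theorem 1** *There is a constant $\gamma>0$, depending only on $A$, the blocks and the large sets, such that every finite nonempty set $\Omega$ of integer solutions of $A\xi=0$ satisfies*

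$$\operatorname{rc}(\chi(\Omega))\ge\gamma\,|\Omega|/\omega(\Omega).$$

The large sets play the role of the brambles of Seymour and Thomas [13]. The proof builds valid inequalities from random multiples modulo one, as in Erdős' construction of sum-free sets [4]. It combines several such trials by a vote, in the spirit of Ruzsa's niveau sets [12].

**Proof.** We may assume that $\dim\ker A>e$, since otherwise $\omega(\Omega)=|\Omega|$. In particular $L\ge2$. There are five steps.

**Step A: Rooted vectors.** Choose a prime $q>2^L$ such that each of the finitely many systems (6) has the same rank modulo $q$ as over the rationals. Call $c\in\mathbb F_q^\alpha$ *rooted* if $Ac=0$ and there is a block $j(c)$ such that every $J\ni j(c)$ with $Ac^J=0$ is large. Fix one such *root* $j(c)$. Singletons are small, so $c_{j(c)}\ne0$. Let $\mathcal C$ be the set of rooted vectors.

Every subspace $\bar W$ of the kernel modulo $q$ with dimension above $e$ contains a rooted vector. Indeed, by the definition of $e$, the small sets $J$ with $Ac^J=0$ for all $c\in\bar W$ miss some block $j$. Each small $J\ni j$ therefore defines a proper subspace $\{c\in\bar W\mid Ac^J=0\}$. Fewer than $q$ proper subspaces cannot cover $\bar W$.

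**Step B: A random valid inequality.** Let $\|\cdot\|$ be the distance to the nearest integer vector in the maximum norm. Let $a\ge1$ bound the absolute row sums of $A$, and put $\delta=1/(2qa)$. A *trial* is a uniformly random vector $\theta\in[0,1)^{\mathcal C}$. An integer vector $\xi$ *shows* $c$ in this trial if

$$\|\theta_c\xi-c/q\|<\delta\qquad\text{and}\qquad\|\theta_{c'}\xi\|<\delta\ \text{ for all }c'\ne c.\tag{7}$$

Block $j$ of $\xi$ gets *label* $c$ if (7) holds in that block and $c_j\ne0$. It gets label $0$ if $\|\theta_{c'}\xi_j\|<\delta$ for all $c'\in\mathcal C$. A block has at most one label, and the label depends only on $\xi_j$.

Suppose that $A\xi=0$ and that every block has a label. Let $J$ be the set of blocks with label $c$. Then $\|\theta_c\xi-c^J/q\|<\delta$. Multiplying by $A$ gives $\|Ac^J/q\|<1/q$, so $Ac^J=0$ modulo $q$. If $j(c)\in J$, it follows that $J$ is large. Since large sets intersect, at most one $c$ appears as the label of its own root.

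Now make $\rho=L(\alpha+1)$ independent trials. The *final label* of a block is the label that it gets in all but at most $\alpha$ trials, if there is one. Put

$$f_j(\xi_j)=\begin{cases}-1&\text{if the final label is some }c\text{ with }j(c)=j,\\ L&\text{if there is no final label,}\\ 0&\text{otherwise,}\end{cases}$$

and let $F(\xi)=1+\sum_jf_j(\xi_j)$. This function has three properties:

(i) $F(0)=1$.

(ii) $F(\xi)\ge0$ for every integer solution of $A\xi=0$.

(iii) $F(\xi)=0$ if, for some $c$, the vector $\xi$ shows $c$ in all but at most $\alpha$ trials.

Properties (i) and (iii) follow from the definitions. Property (ii) is clear if some block has no final label. Otherwise, since $L\alpha<\rho$, there is a trial in which every block gets its final label. Then at most one term equals $-1$.

**Step C: One trial.** Let $W$ be a rational subspace of $\ker A$ with dimension $w>e$. Let the columns of $G$ be a basis of the lattice $W\cap\mathbb Z^\alpha$. They are independent modulo $q$: if $Gz\equiv0$, then $Gz/q$ lies in the lattice, so $z\equiv0$. By Step A, some $c\in\mathcal C$ is congruent to $Gz_0$ for an integer vector $z_0$.

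The vector $Gz$ shows $c$ exactly when $(\theta_{c'}z)_{c'\in\mathcal C}$ lies in the set

$$O=\{(u_{c'})\mid\|Gu_c-c/q\|<\delta,\ \|Gu_{c'}\|<\delta\text{ for }c'\ne c\}.$$

This is an open subset of the torus $(\mathbb R^w/\mathbb Z^w)^{\mathcal C}$. It is nonempty, as we can take $u_c=z_0/q$ and all other $u_{c'}=0$. By the Weierstrass theorem, there is a real trigonometric polynomial $\psi\le\mathbf 1_O$ with mean $\bar\psi>0$.

Each nonzero frequency of $\psi$ is a tuple $(h_{c'})$ of vectors in $\mathbb Z^w$. Choose a nonzero component $h_{c'}$ and take the hyperplane $\{Gz\mid h_{c'}\cdot z=0\}$ of $W$. Let $\mathcal H(W)$ be the finite set of these hyperplanes, with one rational hyperplane added if it is empty. Call a set *$W$-separated* if no difference of two distinct members lies in one of them.

Let $E\subset W\cap\mathbb Z^\alpha$ be finite, nonempty and $W$-separated. For a fixed nonzero frequency, the members $Gz$ of $E$ give distinct characters $\exp(2\pi\mathrm i\sum_{c'}\theta_{c'}\,h_{c'}\cdot z)$ of $\theta$. By orthogonality, their average has $L^2$-norm $|E|^{-1/2}$. So the average of $\psi$ over $E$ differs from $\bar\psi$ by $O(|E|^{-1/2})$ in that norm. The fraction of members that show $c$ is at least this average. Chebyshev's inequality now gives a constant $K$, depending on $W$, such that

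$$\Pr[\text{fewer than }|E|/K\text{ members of }E\text{ show }c]\le K/|E|.\tag{8}$$

Let $\mathcal W$ be the smallest family that contains $\ker A$ and, with each $W$, all members of $\mathcal H(W)$ of dimension above $e$. It is finite, because dimensions decrease. We take one $K\ge1$ that satisfies (8) and $|\mathcal H(W)|\le K$ for all $W\in\mathcal W$.

**Step D: All trials.** Let $W\in\mathcal W$, and let $E_0=E$ be as in Step C. If at least $|E_{i-1}|/K$ members of $E_{i-1}$ show $c$ in trial $i$, let $E_i$ be the set of these members. Otherwise call the trial a failure and put $E_i=E_{i-1}$.

Given the earlier trials, each trial fails with probability at most $K^\rho/|E|$. If there are at most $\alpha$ failures, then $F$ vanishes on the nonempty set $E_\rho$, by (iii). With $K'=2^\rho K^{\rho(\alpha+1)}$ we obtain

$$\Pr[F>0\text{ on }E]\le K'\,|E|^{-\alpha-1}.\tag{9}$$

**Step E: Counting.** Let $B\subseteq\Omega$. For $b\in B$, let $Z(b)\ge1$ be the largest size of a $W$-separated subset of $(B-b)\cap W$, over all $W\in\mathcal W$. Fix $Z\ge1$. We claim that a translate of $W$ contains at most $(KZ)^{\dim W-e}\omega(\Omega)$ points $b\in B$ with $Z(b)\le Z$, whenever $W\in\mathcal W$ or $\dim W=e$.

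For dimension $e$ this is the definition of $\omega$. Let $W\in\mathcal W$, and let a translate of $W$ contain such a point $b$. A maximal $W$-separated set of points of $B$ in this translate has at most $Z$ members. By maximality, all points of $B$ in the translate lie on at most $KZ$ translates of hyperplanes from $\mathcal H(W)$. The claim follows by induction on the dimension.

Taking $W=\ker A$, at most $(KZ)^\alpha\omega(\Omega)$ points have $Z(b)\le Z$. We group the points by $2^i\le Z(b)<2^{i+1}$ and use (9):

$$\sum_{b\in B}\Pr[F>0\text{ on }B-b]\le K'\omega(\Omega)\sum_{i\ge0}(K2^{i+1})^\alpha2^{-i(\alpha+1)}=2(2K)^\alpha K'\omega(\Omega).\tag{10}$$

Finally, take a cover of $\chi(\Omega)$ and regard its members as subsets of $\Omega$. For each $b\in\Omega$, the function $\xi\mapsto F(\xi-b)$ is affine in $\chi(\xi)$. By (i) and (ii), it is positive at $b$ and nonnegative on $\Omega$. So for every outcome of the trials, some member $B\ni b$ has $F>0$ on $B-b$. The left sides of (10), summed over the members, thus add up to at least $|\Omega|$. $\square$

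## 4 The Single Item DLSP Polyhedron

Let $m=1$ and drop the item index. Let $t_1<\dots<t_N$ be the periods with demand, and put $t_{N+1}=T+1$. Having produced $n$ units in $s$ periods is a state exactly when $0\le n\le N$ and $n\le s<t_{n+1}$. Therefore

$$|\mathcal V|=T+1+\sum_{n=1}^N(t_n-n).$$

**Theorem 2** *There is an absolute constant $\gamma>0$ such that every single item instance satisfies*

$$\gamma|\mathcal V|\le\operatorname{xc}(\mathcal P)\le6|\mathcal V|.$$

**Proof.** The upper bound is Proposition 1. For the lower bound, let

$$\Omega=\{(n,g,s)\in\mathbb Z^3\mid n+g-s=0,\ 1\le n\le N-1,\ n<s<t_{n+1}\}.$$

Then $|\mathcal V|\le|\Omega|+2T$. In view of Proposition 1, we may assume that $\Omega$ is nonempty. It suffices to bound $\operatorname{xc}(\mathcal P)+1$ below by a constant multiple of $|\Omega|$.

Put $w_t=y_t-y_{t+1}+v_{t+1}\ge0$, where $y_{T+1}=v_{T+1}=0$. Pass to the face given by $y_1=1$, $\sum_ty_t=N$ and $w_N=0$. The last equation excludes production in exactly the periods $1,\dots,N$. Hence $\sum_tv_t\ge2$ on this face, and we pass to the face on which equality holds.

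Its points are the exact schedules with two production runs, the first starting in period 1, and without superfluous setups. Such a schedule produces in periods $1,\dots,n$, is idle for $g$ periods up to period $s=n+g$, and then produces up to period $N+g$. Since $t_n-n$ is nondecreasing in $n$, it is feasible exactly when $(n,g,s)\in\Omega$.

The variables $w_t$ with $t<N$ indicate the value of $n$. The variables $w_t$ with $t>N$ indicate $g$, and the variables $v_t$ with $t\ge2$ indicate $s$. So the face has $\chi(\Omega)$ as an affine image, with three blocks.

Declare a set of blocks large if it has at least two elements. Then (6) forces $\xi=0$, so $e=0$ and $\omega(\Omega)=1$. Theorem 1 and Lemma 1 complete the proof. $\square$

**Remark.** The size of a smallest description can thus be read off from the demand. Up to a constant factor, it is $T$ plus the number of pairs of a period without demand and a later period with demand. Demand in every second period already requires $\Theta(T^2)$ inequalities.

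## 5 The Multi-Item DLSP Polyhedron

With several items, no single changeover reveals the whole state. We therefore use many clusters of runs that together satisfy the production totals.

Fix distinct letters $f=j_0,j_1,\dots,j_p$ with $1\le p\le m$, and put $j_{p+1}=f$. Fix integers $\beta$ and $\beta_1,\dots,\beta_p$ with $1\le\beta_i<\beta$. Put $\kappa=\beta+\sum_i\beta_i$, and let $M>2\kappa$ be odd. For an integer $\nu\ge1$, define

$$\lambda_g=4(M+2)\big[(M+2)^{M+1}+(M+2)^g\big]\quad(g=0,\dots,M),\qquad R=2k\nu\sum_{g=0}^M(\lambda_g+2),$$

$$\mu_i=\nu R^{\beta_i-1},\qquad r_i=\mu_i\sum_{g=0}^M\lambda_g.\tag{11}$$

Both $r_i$ and $(\lambda_g+2)\mu_i$ are at most $R^{\beta_i}/(2k)$.

**Definition.** A word of length $(M+1)R^\beta$ is divided into *windows* $g=0,\dots,M$ of length $R^\beta$. It is *admissible* if every window begins and ends with $f$, and every change of letter in window $g$ is of the following *permitted* kind. It goes from $j_i$ to $j_{i+1}$ for some $0\le i\le p$, and it takes place directly after position

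$$1+\lambda_g(\mu_1+\dots+\mu_i)+\sum_{h=0}^{\beta-1}\xi_hR^h,\qquad\xi_h\in\{0,\dots,\nu-1\},\tag{12}$$

of the window. We call the $\xi_h$ the *digits* of the change.

The positions (12) are smaller than $R^\beta$. Apart from runs of $f$, a window consists of *clusters*, each made of consecutive runs of $j_1,\dots,j_p$.

Consider a run of $j_i$, $1\le i\le p$, in window $g$, between changes with digits $\xi$ and $\xi'$. Its length is

$$\lambda_g\mu_i+\sum_{h<\beta_i}(\xi'_h-\xi_h)R^h+R^{\beta_i}\Gamma,\qquad\Gamma=\sum_{h\ge\beta_i}(\xi'_h-\xi_h)R^{h-\beta_i}.\tag{13}$$

The middle sum is smaller than $2\mu_i$ in absolute value. The length is positive and $\Gamma$ is an integer, so $\Gamma\ge0$.

**Definition.** An admissible word is *tight* if $\Gamma=0$ for all these runs. A *test word* is a tight word in which $j_i$ occurs exactly $r_i$ times, for $i=1,\dots,p$. Let $Y$ be the set of 0-1 vectors that indicate which permitted changes a test word makes.

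The sum of $\Gamma$ over all runs is linear in these indicators. Among admissible words, tightness therefore defines a face.

**Lemma 2** *If $j_i$ occurs exactly $r_i$ times in a tight word, for some $1\le i\le p$, then every window contains exactly one cluster.*

**Proof.** Let window $g$ contain $n_g$ clusters, and put $n=\sum_gn_g$. By (13),

$$\Big|\sum_gn_g\lambda_g-\sum_g\lambda_g\Big|\le2n.$$

Since $\lambda_g-2\ge\lambda_M/2$, we get $n\le2(M+1)$. The two sums are multiples of $4(M+2)>2n$, so they are equal. Thus

$$n(M+2)^{M+1}+\sum_gn_g(M+2)^g=(M+1)(M+2)^{M+1}+\sum_g(M+2)^g.$$

This forces $n\le M+1$. Both sides are then expansions in base $M+2$, so every $n_g$ equals one. $\square$

**Lemma 3** *We have $\operatorname{rc}(Y)\ge\gamma R^\kappa$, where $\gamma>0$ does not depend on $\nu$.*

**Proof.** By Lemma 2, a test word has exactly one change from $j_i$ to $j_{i+1}$ in window $g$. Let its digits $\xi_{g,i,h}$ form block $(g,i)$. Since $(M+1)\nu<R$, tightness and the letter counts can be checked digit by digit. They amount to the following equations, for $i=1,\dots,p$:

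$$\xi_{g,i,h}=\xi_{g,i-1,h}\qquad h\ge\beta_i;\ g=0,\dots,M,\tag{14}$$

$$\sum_{g=0}^M(\xi_{g,i,h}-\xi_{g,i-1,h})=0\qquad h<\beta_i.\tag{15}$$

Write this system as $A\xi=0$, and let $\Omega$ be its set of solutions with entries in $\{0,\dots,\nu-1\}$. Every member of $\Omega$ gives positive lengths in (13), so $Y=\chi(\Omega)$.

The all-ones vector lies in $\ker A$. Adding short lattice vectors of the kernel to a central multiple of it shows that $|\Omega|$ is at least a constant times $\nu^{\dim\ker A}$. Also $\omega(\Omega)\le\nu^e$, and $R/\nu$ is constant. By Theorem 1 it suffices to choose the large sets so that $e\le\dim\ker A-\kappa$.

Declare $J$ large in two cases:

- $J$ contains all blocks of window $0$;
- $J$ contains some block of window $0$ and more than half of the blocks $(1,0),\dots,(M,0)$.

Large sets have at least two elements, and any two intersect. Supersets of large sets are large. As $M$ is odd, one of any two complementary sets is large.

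Let $\mathcal J$ be a family of small sets that together contain all blocks. The *signature* of a block is its incidence vector with respect to $\mathcal J$, with a coordinate $1$ appended. There are at least three signatures, for otherwise two complementary sets would both be small. Any three distinct signatures are linearly independent, since no three vertices of a cube are collinear. Call a window *split* if its blocks do not all have the same signature. Window $0$ is split.

The system (6) separates over the digit positions $h$. Let $p_h$ be the number of indices $i$ with $\beta_i>h$, so that $\kappa=\sum_h(p_h+1)$. We determine how many dimensions are lost at each position by adding the equations for $\mathcal J$.

At position $h$, the equations (14) join the blocks of each window into $p_h+1$ groups, each with a common value. If a group contains two signatures, then (6) forces its value to be zero. So for $p_h=0$, every split window loses one dimension, and at least one dimension is lost. Since $p_{\beta-1}=0$, we are done if $\kappa$ windows are split. Assume therefore that fewer are split. Then more than half of the windows $1,\dots,M$ are unsplit.

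Let $p_h\ge1$. In (15), the groups of any window have columns $a_0,\dots,a_{p_h}\in\mathbb R^{p_h}$. These span the space, and their only linear relation is $\sum_la_l=0$. Give each group the common signature $u$ of its blocks. If it has none, give it a unit vector $u$ in a new coordinate of its own. In terms of the group values, the system (6) has the columns $u\otimes a_l$. We must show that these have rank at least $2p_h+1$, for then $p_h+1$ dimensions are lost.

Suppose first that two unsplit windows have different signatures $u$ and $u'$. Their columns span $u\otimes\mathbb R^{p_h}$ and $u'\otimes\mathbb R^{p_h}$. A group containing a block with a third signature supplies one more independent column.

Suppose next that all unsplit windows have the same signature $u$. Some $J\in\mathcal J$ contains them all. Being small, it avoids window $0$. Let $u_0,\dots,u_{p_h}$ be the vectors of the groups of window $0$, and suppose that

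$$\sum_l\zeta_l\,u_l\otimes a_l=u\otimes z.$$

A group with a new coordinate has $\zeta_l=0$. Coordinate $J$ gives $z=0$. The appended coordinate then gives $\sum_l\zeta_la_l=0$, so all $\zeta_l$ are equal. If some group of window $0$ has a new coordinate, they are all zero. If not, some member of $\mathcal J$ contains a nonempty proper subset of these groups. The corresponding $a_l$ have a nonzero sum, so again all $\zeta_l$ are zero. Thus the $p_h+1$ columns of window $0$ are independent modulo $u\otimes\mathbb R^{p_h}$, as required. $\square$

**Theorem 3** *Fix $m$ and $\varepsilon>0$. Every instance with $m$ items has $\operatorname{xc}(\mathcal P)=O(T^{m+1})$. For every sufficiently large $T$, some instance with $m$ items and $T$ periods has $\operatorname{xc}(\mathcal P)\ge T^{m+1-\varepsilon}$.*

**Proof.** The upper bound is Proposition 1. For the lower bound, take $f=1$ and $(j_1,\dots,j_m)=(2,\dots,m,0)$. Fix $\beta>\max\{1,m/\varepsilon\}$, put $\beta_i=\beta-1$ for all $i$, and let $M=2\kappa+1$. Choose $\nu$ maximal with $(M+1)R^\beta\le T$.

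All test words have the same letter counts. Let $N_i$ be the count of item $i$, and give this item demand in the last $N_i$ periods. Every schedule with these totals is feasible. Pass to the face of exact schedules that are idle after the windows and have the letter $f$ at both ends of each window.

We must impose admissibility using only $y$ and $v$. All $\mu_i$ have the same value $\mu$. Modulo $R^{\beta-1}$, the positions (12) for a given $i$ lie in the zone

$$[\,1+i\lambda_g\mu,\ 1+i\lambda_g\mu+2\mu\,).$$

These zones are disjoint and do not wrap around. So at most one change is permitted between any two periods $t-1$ and $t$ of a window. We impose the following equations, each of which defines a face:

- $v_{jt}=0$ for each item $j$ that is not the target of a permitted change there;
- $v_{jt}=y_{jt}-y_{j,t-1}$ for each item $j$ that is not the source of a permitted change there;
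- $y_{0,t-1}=y_{0t}=0$ if the permitted change is from one item to another.

They leave only permitted changes. Every test word, without superfluous setups, satisfies them. For the third equation, note that the idle periods of a test word lie between the start of zone $m-1$ and the end of zone $m$, whereas changes between items belong to zones $0,\dots,m-2$.

The indicator of a permitted change to $j$ is now $y_{jt}-y_{j,t-1}$. Imposing tightness therefore gives a face that has $Y$ as an affine image. By Lemmas 1 and 3, $\operatorname{xc}(\mathcal P)+1$ is at least a constant times $R^{\beta+m(\beta-1)}$, which is of order $T^{m+1-m/\beta}$. $\square$

## 6 Sequence Dependent Setups and Arbitrary Demand

With the changeover variables (5), the state space is necessary on every instance. The difficulty is that the states may be spread thinly over the horizon, while an item with little demand can be produced in only a few places. We deal with this by constructing one reference schedule from which many families of test words branch off. Lemma 1c allows us to add up their contributions.

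**Theorem 4** *Fix $m$ and $\varepsilon>0$. There is a constant $\gamma>0$ such that every instance with $m$ items satisfies*

$$\gamma\,|\mathcal V|\,T^{-\varepsilon}\le\operatorname{xc}(\mathcal P_{SD})\le(k^2+2m)\,|\mathcal V|.$$

**Proof.** The upper bound is Proposition 1. We prove the lower bound with $T^{-6m\varepsilon}$ in place of $T^{-\varepsilon}$, which suffices. All constants may depend on $m$ and $\varepsilon$. There are six steps.

**Step A: Reading the horizon backwards.** Reverse the periods and number them $1,\dots,T$ again. Let $d_j(t)$ be the demand for letter $j$ in the new period $t$, with $d_0=0$. Let $D_j(s,t]$ be its sum over the periods $s+1,\dots,t$.

For an exact schedule $\pi$, the *stock* $z_j(t)$ is the number of occurrences of $j$ after period $t$, minus $D_j(t,T]$. Then $z(0)=(N_0,0,\dots,0)$ and

$$z_j(t)=z_j(t-1)+d_j(t)-[\pi_t=j]\ge0.\tag{16}$$

The pairs $(t,z(t))$ correspond one-to-one to the states. The total stock $\sigma(t)=\sum_jz_j(t)\ge0$ does not depend on $\pi$. It satisfies $\sigma(T)=0$ and

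$$\sigma(t)-\sigma(s)=\sum_jD_j(s,t]-(t-s).\tag{17}$$

Every initial word satisfying (16) extends to an exact schedule, because $\sum_j(z_j(t-1)+d_j(t))=\sigma(t)+1\ge1$.

**Step B: Choosing a scale.** Let $u_j(t)$ be the largest value of $z_j(t)$ over all exact schedules. For any letter $f$, there are at most $\prod_{j\ne f}(u_j(t)+1)$ states at time $t$. A time with $\sigma(t)=0$ has one state. If all times are of this kind, Proposition 1 suffices. Group the other times by powers of two $S,U_0,\dots,U_m$ with

$$S\le\sigma(t)<2S,\qquad U_j\le u_j(t)+1<2U_j.$$

One of these groups, say $\mathcal T$, satisfies

$$|\mathcal V|\le T+1+O(\log^{k+1}T)\,|\mathcal T|\,\Pi,\qquad\Pi=\min_f\prod_{j\ne f}U_j.\tag{18}$$

Call its members *good times*.

Put $\nu=\lceil T^\varepsilon\rceil$ and $M=2k\lceil1/\varepsilon\rceil+1$, and define $R$ as in Section 5. By (18) and Proposition 1, it is enough to prove that $\operatorname{xc}(\mathcal P_{SD})$ is at least a constant times $|\mathcal T|\Pi R^{-5m}$.

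Call $j$ a *main letter* if $U_j\ge R^4$. Note that $U_j\le2S$. If $S<R^5$, or if there are fewer than two main letters, then $\Pi\le(2R^5)^m$ and Proposition 1 again suffices. Assume that neither is the case.

For a main letter $j$, choose $\beta_j\ge1$ with $R^{\beta_j+3}\le U_j<R^{\beta_j+4}$, and define its *reserve* $r_j$ by (11). For other letters put $r_j=0$. The definition of $R$ gives

$$\sum_jr_j\le S/R^3\le S/(2k),\qquad r_j\le U_j/k-1\ \text{ for main }j.\tag{19}$$

**Step C: Dividing the good times.** Let $s_1$ be the first good time. Let $s_{l+1}$ be the first good time $t\ge s_l+8kS$ for which two main letters $j$ have $D_j(s_l,t]\ge r_j$, if such a time exists. Let $s_l'$ be the last good time before $s_{l+1}$, or the last good time overall if $s_{l+1}$ does not exist.

Call $l$ *long* if $s_l'-s_l\ge8kS$, and *short* otherwise. Put

$$\Lambda_l=\begin{cases}(s_l'-s_l)/2&\text{if }l\text{ is long,}\\ S/(4k)&\text{if }l\text{ is short.}\end{cases}$$

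Then $|\mathcal T|=O(\sum_l\Lambda_l)$. We *select* either all odd or all even indices, whichever carry at least half of this sum.

For long $l$, we claim that some letter $f_0$ satisfies

$$\sum_{j\ne f_0}D_j(s_l,s_l']\le S/4,\qquad\sigma(t)\ge3S/4\ \text{ for }s_l\le t\le s_l'.\tag{20}$$

By the choice of $s_{l+1}$, there is a main letter $f_0$ such that every other main letter has $D_j(s_l,s_l']<r_j$. Let $s_l\le s\le s_l'$, and suppose that $\sigma\ge S/2$ on $(s,s_l']$.

For a letter $j$ that is not main, consider a schedule that, after time $s$, uses $j$ only when (16) allows no other letter. When this happens at time $t$, we have $z_j(t)=\sigma(t)$. Hence $u_j(s_l')\ge\min\{D_j(s,s_l'],S/2\}$. Since $u_j(s_l')<2R^4<S/2$, it follows that $D_j(s,s_l']<2R^4$. Therefore

$$\sum_{j\ne f_0}D_j(s,s_l']\le S/R^3+2kR^4\le S/4.$$

Demand is binary, so (17) gives $\sigma(s)\ge\sigma(s_l')-S/4\ge3S/4$. Downward induction on $s$ proves (20).

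**Step D: The reference schedule.** We build the reference schedule from period 1 onwards. At each selected time $s_l$ it enters a *phase*, described below. Outside the phases it uses a letter that maximizes $z_j(t-1)+d_j(t)$. We assume for now that

$$z_j(s_l)\ge r_j\quad\text{for all }j,\tag{21}$$

and verify this inductively in Step E.

Let $t^*>s_l$ be the first time at which some letter $f$ satisfies

$$z_f(s_l)+D_f(s_l,t^*]-\Lambda_l>\sigma(t^*),\tag{22}$$

and fix this $f$. The time $t^*$ exists, and it is at most $s_{l+1}$ if the latter exists:

- Let $l$ be long. By (17) and (20), $D_{f_0}(s_l,s_l']\ge2\Lambda_l-5S/4$. So (22) holds for $f_0$ at time $s_l'$. Up to that time every other letter has stock plus demand below $9S/4<\Lambda_l$. Hence $t^*\le s_l'$ and $f=f_0$.
- Let $l$ be short, and let $s_{l+1}$ exist. By (17), some letter has demand at least $7S$ in $(s_l,s_{l+1}]$. So (22) holds at $s_{l+1}$.
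- Let $l$ be short and last. Then (22) holds at $T$ for a letter with stock at least $S/k$ at time $s_l$.

Choose a main letter $b\ne f$. If $s_{l+2}$ exists, choose it so that $D_b(s_{l+1},s_{l+2}]\ge r_b$. This is possible because two main letters have that property.

Let $\beta$ be maximal with $(M+2)R^\beta\le\Lambda_l$. For main $j$ we have $(M+2)R^{\beta_j+1}\le2(M+2)S/R^2\le S/(4k)$, so $\beta>\beta_j$. Also $\beta\le1/\varepsilon$, so $M>2\kappa$. We use the test words of Section 5 for the letter $f$ and the main letters other than $f$.

The phase has three stages. The second comes in several *active* versions and one *passive* version.

*Stage 1.* As long as some $j\ne f$ has stock above $r_j$, use such a letter. This stage ends at a time $s$ with $z_j(s)=r_j$ for all $j\ne f$.

*Stage 2.* This stage consists of the $M+1$ windows, followed by $r_b$ *marker* periods. An active version has a test word in the windows and $f$ in the marker periods. The passive version has $f$ throughout the windows and $b$ in the marker periods. The length of the stage is at most $\Lambda_l$.

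*Stage 3.* All active versions end Stage 2 with the same stock. Starting from it, use letters other than $f$ with positive stock until all these letters have stock zero. The passive version uses the same word.

The reference schedule follows the passive version.

**Step E: Feasibility.** In an active version, all stocks other than that of $f$ are nonnegative by construction. So $z_f\le\sigma$ during the phase. The letter $f$ is used at most $\Lambda_l$ times. By (22), the phase therefore ends before $t^*$.

The letter $f$ is used only in Stage 2. At a time $t$ of that stage, in any version, its stock is at least

$$z_f(s)+D_f(s,t]-(t-s)=\sigma(t)-\sum_{j\ne f}\big(r_j+D_j(s,t]\big).\tag{23}$$

If $l$ is long, the right side is at least $r_f$, by (19) and (20). If $l$ is short, the minimality of $t^*$ gives $\sigma(s)\ge S/k-\Lambda_l$. The left side is then at least $S/k-2\Lambda_l-\sum_{j\ne f}r_j\ge r_f$.

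In the passive version, the stock of $b$ is nonnegative in Stage 2, and it equals the active stock afterwards. A letter $j\ne f,b$ is not used in Stage 2, and afterwards its stock exceeds the active stock by $r_j$. So all versions satisfy (16). Moreover, during the phase the reference schedule keeps every stock except that of $b$ at or above its reserve.

We now verify (21) for a main letter $j$, given the earlier phases. If $j$ is not used up to time $s_l$, its stock is $u_j(s_l)\ge r_j$. Otherwise let $t\le s_l$ be the last period in which it is used.

- If $t$ lies outside the phases, then $z_j(t)+1\ge(\sigma(t)+1)/k$. Since $u_j(s_l)\le\sigma(t)+D_j(t,s_l]$, we obtain $z_j(s_l)+1\ge U_j/k$. Now apply (19).
- If $t$ lies in a phase whose letter $b$ is not $j$, then $z_j(s_l)\ge z_j(t)\ge r_j$.
- If $t$ lies in phase $l'$ and $j$ is its letter $b$, then $z_j(s_l)\ge D_j(s_{l'+1},s_{l'+2}]\ge r_j$.

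**Step F: Adding up the phases.** For selected $l$, let $X_l$ be the set of changeover vectors $x$ of exact schedules that follow the reference schedule up to time $s_l$. It is an affine image of a face of the solution set of (1)–(5). Letter indicators and stocks are affine in $x$. Forbidding a letter or a change at a given time defines a face.

Within $X_l$, prescribe the words of Stages 1 and 3. Require an admissible word in the windows, and then require it to be tight. Require the marker periods to be all $f$ or all $b$. Let $\eta$ be the indicator of $f$ in the first marker period.

On this face, the stock of a main letter $j\ne f$ at the end of the phase is $r_j$ minus its count in Stage 2. So this count is at most $r_j$. Pass to the face on which the count of $b$ equals $r_b$. If $\eta=0$, the windows contain no $b$, hence no cluster, and the schedule follows the passive version. It follows that for main $j\ne f,b$ the count of $j$ is at most $r_j\eta$. Pass to the face on which these inequalities are equations.

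The resulting set consists of the schedules that follow the passive version, with $\eta=0$, and those that follow an active version, with $\eta=1$. By Steps A and E, every test word occurs. The indicators of the permitted changes are zero on the first part, and they map the second part onto the set $Y$ of Lemma 3. The first part has $X_{l+2}$ as a face, if $s_{l+2}$ exists. Lemma 1 therefore gives

$$\operatorname{rc}(X_l)\ge\operatorname{rc}(X_{l+2})+\operatorname{rc}(Y),$$

where the first term on the right is omitted for the last selected index.

Only finitely many choices of $p$, $\beta$ and the $\beta_j$ are possible, so one constant in Lemma 3 serves for all phases. Furthermore,

$$R^\kappa\ge\frac{\Lambda_l}{(M+2)R}\prod_{j\ne f}\frac{U_j}{R^4}\ge\frac{\Lambda_l\,\Pi}{(M+2)R^{5m}}.$$

Summing over the selected indices and applying Lemma 1 gives the bound required in Step B. $\square$

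**Remark.** The variables $x$ are used in Step F to control the changes into and out of idleness. For $m\ge2$ we do not claim the conclusion of Theorem 4 for $\mathcal P$. For that polyhedron we have only the worst case result of Theorem 3.

## 7 Summary and Conclusions

We have compared the dynamic programming network of DLSP with all other linear descriptions of the convex hull. For a single item, its number of states gives the smallest possible size up to a constant factor, on every instance. For a fixed number of items it gives the exact worst case exponent $m+1$. With changeover variables it gives the smallest size on every instance, up to a factor $O(T^\varepsilon)$.

These bounds concern the full convex hull, and thus formulations that are exact for all linear objectives. They do not exclude smaller formulations for restricted costs, or smaller approximate formulations. The constants supplied by Theorem 1 are very small, so the results are asymptotic.

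Three questions remain open here. The first is whether the factor $T^\varepsilon$ can be removed from Theorems 3 and 4. The second is which quantity governs $\operatorname{xc}(\mathcal P)$ on individual instances with two or more items. The third is how the bounds depend on $m$ when the number of items grows with the horizon.

## References

[1] P. Aboulker, S. Fiorini, T. Huynh, M. Macchia and J. Seif. Extension complexity of the correlation polytope. *Operations Research Letters* 47 (2019), 47–51.

[2] D. Avis and H.R. Tiwary. On the extension complexity of combinatorial polytopes. *Mathematical Programming* 153 (2015), 95–115.

[3] G.D. Eppen and R.K. Martin. Solving multi-item capacitated lot-sizing problems using variable redefinition. *Operations Research* 35 (1987), 832–848.

[4] P. Erdős. Extremal problems in number theory. *Proceedings of Symposia in Pure Mathematics* 8 (1965), 181–189.

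[5] S. Fiorini, V. Kaibel, K. Pashkovich and D.O. Theis. Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Mathematics* 313 (2013), 67–83.

[6] B. Fleischmann. The discrete lot-sizing and scheduling problem with sequence-dependent setup costs. *European Journal of Operational Research* 75 (1994), 395–404.

[7] C.R. Glassey. Minimum change-over scheduling of several products on one machine. *Operations Research* 16 (1968), 342–352.

[8] R. Kuik, M. Salomon, S. van Hoesel and L.N. Van Wassenhove. The single item discrete lotsizing and scheduling problem: linear description and optimization. Erasmus University Rotterdam, 1989.

[9] M. Kwan, L. Sauermann and Y. Zhao. Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society* 375 (2022), 4209–4250.

[10] Pelleriti and Pokutta. A near-cubic lower bound on the extension complexity of the spanning tree polytope. arXiv:2612.14834, 2026.

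[11] S. Pokutta and M. Van Vyve. A note on the extension complexity of the knapsack polytope. *Operations Research Letters* 41 (2013), 347–350.

[12] I.Z. Ruzsa. Essential components. *Proceedings of the London Mathematical Society* 54 (1987), 38–56.

[13] P.D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B* 58 (1993), 22–33.

[14] C.A. van Eijl and C.P.M. van Hoesel. On the discrete lot-sizing and scheduling problem with Wagner–Whitin costs. *Operations Research Letters* 20 (1997), 7–13.

[15] S. van Hoesel and A. Kolen. A linear description of the discrete lot-sizing and scheduling problem. *European Journal of Operational Research* 75 (1994), 342–353.

[16] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43 (1991), 441–466.
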